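\documentclass[11pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hz}{\mathcal{H}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\PROS}{\mathrm{PROS}}
\newcommand{\SRS}{\mathrm{SRS}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Second-Order Gain in Density Estimation From Partially Rank-Ordered Set Samples With Known Misplacement Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing a simple random sample (SRS) of size $N$ by a partially rank-ordered set (PROS) sample lowers the mean integrated squared error of a kernel density estimator by about $\Delta(f)/N$. We find the exact gain when all estimators are allowed under both designs. The design is fixed and its misplacement probabilities are known. The densities are bounded away from zero on $[0,1]$ and range over a convex class, such as a Sobolev or H\"older ball of order greater than $3/2$. We prove that, up to $o(1/N)$, a risk bound depending stably on $f$ is attainable under SRS if and only if that bound minus $\Delta^*(f)/N$ is attainable under PROS sampling. The functional $\Delta^*$ is explicit, and it exceeds $\Delta$ unless the subsetting is purely random. For cosine Sobolev ellipsoids of order greater than $3/2$, we obtain the limit of $N$ times the difference of the two minimax risks. A rank correction of the kernel estimator comes arbitrarily close to the gain $\Delta^*$. Under perfect subsetting with a fixed subset size, $\Delta^*/\Delta\to\sqrt\pi$ as the number of subsets grows.
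\end{abstract}

\section{Introduction}

Estimating a density without a parametric model takes many measurements. When measuring a unit is expensive and comparing a few units is cheap, it is natural to let comparisons decide which units are measured. Ranked set sampling (RSS) does this by ordering small sets completely. The PROS design of Ozturk (2011) asks only that each set of $s=nm$ units be split into $n$ ordered groups of size $m$.

Chen (1999) studied the kernel density estimator under RSS. Nazari, Jafari Jozani and Kharrati-Kopaei (2014) extended the analysis to imperfect PROS samples. Let $f_{[d_j]}$ be the density of a measurement from the $j$th group. Their Theorem 3 gives, for the mean integrated squared error (MISE),
\begin{equation}\label{source}
\MISE(\hat f_{\PROS})=\MISE(\hat f_{\SRS})-\frac{\Delta(f)}N+o\Big(\frac1N\Big),
\qquad \Delta(f)=\int\Big\{\frac1n\sum_{j=1}^nf_{[d_j]}^2-f^2\Big\}.
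\end{equation}
This describes one estimator, and that estimator ignores the group from which each measurement came. How far can $\Delta(f)$ be improved by other estimators?

The group labels are known to carry information. Hatefi and Jafari Jozani (2015) computed the Fisher information of PROS samples in parametric models. Kvam and Samaniego (1994), Huang (1997) and D\"umbgen and Zamanzade (2018) used RSS likelihoods to estimate a distribution function. In those problems $1/N$ is the order of the whole squared error. In \eqref{source} it is a small correction to a risk of order $N^{-4/5}$, so even the sharp minimax constant of Efromovich and Pinsker (1982) does not detect it. Refinements of Pinsker's theorem exist for Gaussian models; see Allard (2025). For Sobolev ellipsoids, however, the remainder given there is still of larger order than $1/N$. We know of no earlier result that bounds the gain of all density estimators at this order, even for RSS.

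We compare the two designs directly, without expanding either minimax risk. For a fixed design with known misplacement probabilities, and for convex classes of smooth positive densities on $[0,1]$, the optimal replacement for $\Delta(f)$ is
\begin{equation}\label{star}
\Delta^*(f)=\int f^2(x)\Big\{\frac1{\Lambda(F(x))}-1\Big\}dx .
\end{equation}
Here $F$ is the distribution function, and $\Lambda$, defined in \eqref{Lambda}, depends only on the design. The proof perturbs an arbitrary prior slightly and then exchanges unlabelled observations for labelled ones. It borrows two classical devices: Lindeberg's replacement of one observation at a time, and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Section 2 describes the design and the functional $\Delta^*$. Section 3 proves the matching lower and upper bounds and applies them to ellipsoids. Section 4 constructs an explicit estimator, and Section 5 compares $\Delta^*$ with $\Delta$.

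\section{Background and preliminary results}

\subsection{The sampling design}

Fix $n\ge2$ and $m\ge1$, and cut the ranks $1,\dots,s=nm$ into consecutive blocks $d_1,\dots,d_n$ of size $m$. A unit whose rank lies in $d_l$ is placed in group $j$ with probability $\alpha_{jl}$, where $\balpha=(\alpha_{jl})$ is doubly stochastic and known. Put
\[
b_l(u)=\mathbb P\{(l-1)m\le \mathrm{Bin}(s-1,u)<lm\},\qquad p_j=\sum_l\alpha_{jl}b_l,
\]
so that $\sum_jp_j=1$ and $\int_0^1p_j=1/n$. A PROS sample of size $N=nL$ consists of independent variables $X_{[d_j]i}$, $j\le n$, $i\le L$, with densities $f_{[d_j]}=nf\,p_j(F)$; see Lemma 1 of Nazari et al.\ (2014). RSS is the case $m=1$. Except in Section 5, the design is fixed and $L\to\infty$.

A \emph{labelled observation} is a pair $(X,R)$ with density $P_f(x,j)=f(x)p_j(F(x))$, as in judgment post-stratification (MacEachern et al., 2004). It can be generated in either of two ways.
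\begin{itemize}
\item[(L1)] Draw $s$ units from $f$ and let $X$ be the first. If its rank lies in $d_l$, set $R=j$ with probability $\alpha_{jl}$.
\item[(L2)] Draw $R$ uniformly from $\{1,\dots,n\}$, and then draw $X$ from $f_{[d_R]}$.
\end{itemize}

\subsection{Notation and preliminary results}

We write $\|\cdot\|$ for the $L^2$ norm or the operator norm, and $c,C$ for positive constants. Let $\varrho(u)=u(1-u)$. Each $p_j$ is a power of $u$, times a power of $1-u$, times a polynomial that is positive on $[0,1]$. Thus $\varrho p_j'/p_j$ and $\varrho^2p_j''/p_j$ are smooth on $[0,1]$. Since $p_j'$ and $p_j''$ are also bounded,
\begin{equation}\label{pbounds}
|p_j'|\le C(p_j/\varrho)^{1/2},\qquad |p_j''|\le Cp_j^{1/2}/\varrho .
\end{equation}
The Fisher information of the label about the percentile $u$ is
\[
J(u)=\sum_jp_j'(u)^2/p_j(u)\le(s-1)/\varrho(u).
\]
The inequality holds because the label is a randomized function of a $\mathrm{Bin}(s-1,u)$ variable. Let $y_0,y_1$ solve $y''=Jy$ with $y_0(0)=y_1(1)=0$ and $y_0'(0)=-y_1'(1)=1$. As $\varrho J$ is bounded, the corresponding Volterra equations have unique bounded solutions, whose derivatives grow at most logarithmically at the endpoints. Define
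\begin{equation}\label{Lambda}
\Lambda=\Lambda_0+\Lambda_1,\qquad \Lambda_0=y_0/y_0',\qquad\Lambda_1=-y_1/y_1' .
\end{equation}
Both summands are positive on $(0,1)$, and they satisfy $\Lambda_0'=1-J\Lambda_0^2$ and $-\Lambda_1'=1-J\Lambda_1^2$.

Let $\Hz$ be the space of functions in $L^2[0,1]$ with integral zero, and let $\chi_x=1_{[0,x]}-x\in\Hz$. Then $\|\chi_x\|^2=\varrho(x)$. For $v,w\in\Hz$ we denote the primitives by $V(x)=\ip v{\chi_x}$ and $W(x)=\ip w{\chi_x}$. For a bounded density $f$, define operators on $\Hz$ by
\[
\ip{Av}w=\int_0^1VWJ,\qquad \ip{Tv}w=n\sum_j\ip{p_j}v\ip{p_j}w,\qquad \ip{D_fv}w=\int_0^1 (f\circ F^{-1})\,vw .
\]
The operator $A=\int J(u)\,\chi_u\otimes\chi_u\,du$ has trace at most $s-1$, and $(Av)'=-JV$.

\begin{lemma}\label{trace}
Let $f$ be a bounded density on the real line.
\begin{itemize}
\item[(i)] $\Delta(f)=\tr(D_fT)$ and $\Delta^*(f)=\tr\{D_fA(1+A)^{-1}\}$.
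\item[(ii)] The operator $\Omega=A(1+A)^{-1}-T$ is nonnegative. Moreover, $\Delta^*(f)>\Delta(f)$ unless every $\alpha_{jl}$ equals $1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel of $T$ has diagonal $n\sum_jp_j^2-1$, which gives the first formula. For the second, the Wronskian $c_0=y_0'y_1-y_0y_1'=-y_0'y_1'\Lambda$ is a positive constant. For smooth $g\in\Hz$, the function
\[
V(u)=c_0^{-1}\Big\{y_1(u)\int_0^uy_0'g+y_0(u)\int_u^1y_1'g\Big\}
\]
vanishes at $0$ and $1$ and satisfies $V''-JV=g'$. Hence $V'=(1+A)^{-1}g$. Computing $g-V'$ shows that $A(1+A)^{-1}$, extended by zero on the constants, has kernel
\[
-c_0^{-1}y_0'(u\wedge u')\,y_1'(u\vee u')-1 .
\]
This kernel is continuous on $(0,1)^2$ and has diagonal $1/\Lambda-1$. Mercer's theorem on compact subintervals and monotone convergence give (i).

For (ii), let $(U,R)$ be a labelled observation from the uniform density. For functions of $(U,R)$, write $[\varphi_1,\varphi_2]=\E\operatorname{cov}(\varphi_1,\varphi_2\mid R)$. Put $\ell_w(u,j)=w(u)+W(u)p_j'(u)/p_j(u)$. We have $\E(\ell_w\mid R=j)=n\int(Wp_j)'=0$ and $\sum_jp_j'=0$. Therefore
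\begin{equation}\label{bracket}
[v,w]=\ip v{(1-T)w},\qquad[v,\ell_w]=\ip vw,\qquad[\ell_v,\ell_w]=\ip v{(1+A)w}.
\end{equation}
With $w=(1+A)^{-1}v$ these give $\ip v{\Omega v}=[v-\ell_w,v-\ell_w]\ge0$. The $b_l$ are linearly independent, so if some $\alpha_{jl}\ne1/n$ then $J>0$ almost everywhere. In that case $A$ is injective while $T$ has finite rank, and so $\Omega\neq0$. Since $f\circ F^{-1}>0$ almost everywhere, $\tr(D_f\Omega)>0$.
\end{proof}

We need one more expression for $\Delta^*$. Let $f$ be continuous and positive on $[0,1]$. For $0\le t\le1$ define
\[
\ip{I_t(f)v}w=\int\frac{vw}f+t\int VWJ(F)f,\qquad
\kappa_t(f)=\int f(x)J(F(x))\,\|I_t(f)^{-1}\chi_x\|^2dx .
\]
Here $I_0$ and $I_1$ are the Fisher information operators of an unlabelled and a labelled observation; compare Theorem 3 of Hatefi and Jafari Jozani (2015). The isomorphism $\Psi w=f\cdot(w\circ F)$ of $\Hz$ satisfies $\Psi^*I_t\Psi=1+tA$ and $\Psi^*\Psi=D_f$. Using Lemma \ref{trace} and then differentiating $I_t^{-1}$ in $t$, we get
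\begin{equation}\label{kappa}
\Delta^*(f)=\tr\{I_0(f)^{-1}-I_1(f)^{-1}\}=\int_0^1\kappa_t(f)\,dt .
\end{equation}

\section{The optimal gain based on PROS samples}

In this section we first compare the two designs over a general convex class, and then specialize to ellipsoids.

\subsection{Main results}

Let $\F$ be a convex, $L^2$-closed set of densities on $[0,1]$. We assume that the following hold for some exponents with $\beta\le\gamma<2\beta-3/2$. In particular, $\beta>3/2$.
\begin{itemize}
\item[(A1)] $\F$ is bounded in the Sobolev space $H^\beta[0,1]$, and its members are bounded below by a common positive constant.
\item[(A2)] There are $f_0\in\F$ and $c>0$ such that $f_0+g\in\F$ whenever $g\in\Hz$ is smooth, $g'$ has compact support in $(0,1)$, and the H\"older norm $\|g\|_{C^\gamma}$ is at most $c$.
\end{itemize}
Take, for example, a Sobolev or H\"older ball of order greater than $3/2$, together with a positive lower bound on $f$. The assumptions hold, with $\beta$ and $\gamma$ close to that order, as soon as some density satisfies both constraints strictly.

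By (A1), the class $\F$ is uniformly Lipschitz and compact in the supremum norm. Uniformly over $\F$ we have $p_j(F(x))\asymp p_j(x)$, $fJ(F)\le C/\varrho$ and $I_t(f)\ge c$. By dominated convergence, $\kappa_t(f)$ is continuous, and so uniformly continuous, on $[0,1]\times\F$.

Put $h=N^{-1/(2\beta+1)}$. A sequence of bounded measurable functions $r_N$ on $\F$ is called \emph{stable} if
\[
\sup_{f,q\in\F}\big|r_N((1-\eps_N)f+\eps_Nq)-r_N(f)\big|=o(1/N)\quad\text{whenever }0\le\eps_N=o(h).
\]
Any sequence of constants is stable, and so is $\Delta^*/N$. When $\beta=2$, the usual asymptotic MISE formula $c_1/(Nh)+c_2h^4\int(f'')^2$ is stable too. For either design, set
\[
\R(r_N)=\inf_{\hat f}\sup_{f\in\F}\big\{\E_f\|\hat f-f\|^2-r_N(f)\big\},
\]
where the infimum is over all estimators. Thus $\R(0)$ is the minimax MISE.

We shall compare Bayes risks under slightly perturbed priors. Fix $\eta>0$ with $(4\gamma+5)\eta<2\beta-3/2-\gamma$, and put
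\[
\eps=h^{1+2\eta},\qquad M=\lceil h^{-1/2-2\eta}\rceil .
\]
With this choice each of
\begin{equation}\label{small}
\frac{\eps}{h},\qquad\frac1{M\sqrt\eps},\qquad\frac{M^{2\gamma}}{N\eps^{5/2}},\qquad\frac1{N\eps^2}
\end{equation}
is at most a constant times a negative power of $N$.

Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. For $k=1,\dots,M$, let $g_k\in\Hz$ be the function $\phi(Mx-k+1)$ minus its integral. Let $\zeta_1,\dots,\zeta_M$ be independent, with density proportional to $(1-z^2)^4$ on $[-1,1]$. The $g_k'$ have disjoint supports and $\gamma>1$. So, for a small constant $c_*$, (A2) gives
\[
q_\zeta=f_0+c_*M^{-\gamma}\sum_k\zeta_kg_k\in\F .
\]
Given a finitely supported prior $\pi$ on $\F$, let $\tilde\pi$ be the law of $f=(1-\eps)f_1+\eps q_\zeta$, where $f_1\sim\pi$ is independent of $\zeta$.

In the next two lemmas $f\sim\tilde\pi$. The data $\D$ consist of a Poisson$(a)$ number of labelled observations and an independent Poisson$(b)$ number of unlabelled observations from $f$. We assume that
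\[
|a-tN|+|b-(1-t)N|\le(s^2+3)\eps N
\]
for some $t\in[0,1]$. All constants and $o(1)$ terms are uniform in $\pi,t,a,b$. Write
\[
\bar f=\E(f\mid\D)\in\F,\quad e=f-\bar f,\quad\Sigma=\E(e\otimes e\mid\D),\quad I=I_t(\bar f),\quad\Gamma=N^2\,\E\|\Sigma\|_{\mathrm{HS}}^2,
\]
where HS denotes the Hilbert--Schmidt norm. Let $\bar F$ be the distribution function of $\bar f$. For every $p\ge1$,
\begin{equation}\label{moments}
\E\|e\|^p\le C_ph^{\beta p},\qquad\|e\|_{H^1}\le C\|e\|^{1-1/\beta}.
\end{equation}
The second bound is Sobolev interpolation. For the first, project $(a+b)^{-1}\sum_i\delta_{X_i}$ onto the piecewise polynomials of degree less than $\lceil\beta\rceil$ on $\lceil1/h\rceil$ equal cells. The bias is $O(h^\beta)$. By Rosenthal's inequality, each of the $O(1/h)$ orthonormal coefficients has $p$th absolute central moment $O(N^{-p/2})$. The error of this estimator therefore satisfies the first bound. By Jensen's inequality, the $p$th error moment of a posterior mean is at most $2^p$ times that of any other estimator.

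The first lemma says that, when applied to indicator functions, the posterior covariance behaves like the inverse Fisher information.

\begin{lemma}\label{cov}
Under (A1) and (A2),
\[
\E\int_0^1\big\|(N\Sigma-I^{-1})\chi_x\big\|^2\frac{dx}{\varrho(x)}\le o(1)\,(1+\eps\Gamma).
\]
\end{lemma}

\begin{proof}
Put $Z=N\Sigma I-1$. We bound $Z$ first on the $g_k$, then on the $\chi_x$, and finally on the $I^{-1}\chi_x$.

\emph{Step 1.} Fix $g=g_k$. The score of a labelled observation in the direction $g$ is
\[
\ell(f;x,j)=\frac{g(x)}{f(x)}+\frac{\ip g{\chi_x}}{\varrho(x)}\cdot\frac{\varrho(x)}{\varrho(F(x))}\cdot\Big(\frac{\varrho p_j'}{p_j}\Big)(F(x)).
\]
For an unlabelled observation only the first term is present. Let $S(f)$ be the sum of the scores over $\D$. The operators that send $v$ to its averages over $[0,x]$ and over $[x,1]$ are bounded on the Banach algebra $BV$ of functions of bounded variation. The function $\ip g{\chi_x}/\varrho(x)$ is the difference of these averages of $g$. The function $\varrho(F(x))/\varrho(x)$ is the product of these averages of $f$, and it is bounded below. It follows that $\ell$ is bounded and
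\[
\|\ell(f;\cdot,j)-\ell(\bar f;\cdot,j)\|_{BV}\le C\|e\|_{H^1}.
\]

Split each of the $n+1$ Poisson point measures in $\D$ into its mean given $f$ and a centred part. Let $\sqrt N\,Y$ be the sum of the suprema of the absolute centred counting processes. By Doob's inequality, $Y$ has bounded moments of all orders. Integration by parts shows that the centred parts contribute at most $C\sqrt N\,Y\|e\|_{H^1}$ to $|S(f)-S(\bar f)|$. This bound is pathwise, so the dependence of $\bar f$ on $\D$ does not matter. For the means, we use the fact that scores have mean zero and expand $P_f$ about $\bar f$:
\[
\sum_j\int\{\ell(f)-\ell(\bar f)\}P_f=-\sum_j\int\ell(\bar f)(P_f-P_{\bar f})=-\ip{I_1(\bar f)g}e+O(\|e\|^2).
\]
The same holds for unlabelled observations, with $I_0$ in place of $I_1$. Hence
\[
S(f)-S(\bar f)=-N\ip{Ig}e+\xi,\qquad|\xi|\le C\big(\sqrt N\,Y\|e\|_{H^1}+N\|e\|^2+\eps N\|e\|\big).
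\]

Now integrate by parts in $\zeta_k$ under the posterior law of $(f_1,\zeta)$. The prior density vanishes at $\zeta_k=\pm1$, so
\[
g+\E[e\{S(f)+\sigma\}\mid\D]=0,\qquad\sigma=-\frac{M^\gamma}{c_*\eps}\cdot\frac{8\zeta_k}{1-\zeta_k^2}.
\]
Since $\E[eS(\bar f)\mid\D]=0$, this reads $Zg=\E[e(\xi+\sigma)\mid\D]$. By \eqref{moments},
\[
\E\big(\|e\|^2\xi^2\big)\le C(Nh^{4\beta-2}+N^2h^{6\beta}+\eps^2N^2h^{4\beta})\le C(h^{2\beta-3}+\eps^2/h^2).
\]
Also $\|\E(e\sigma\mid\D)\|^2\le\|\Sigma\|\,\E(\sigma^2\mid\D)$ and $\E\sigma^4\le C(M^\gamma/\eps)^4$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{step1}
\E\|Zg_k\|^2\le C\Big(h^{2\beta-3}+\frac{\eps^2}{h^2}+\frac{M^{2\gamma}}{N\eps^2}\sqrt\Gamma\Big).
\end{equation}

\emph{Step 2.} If $(k-1)/M\le x<k/M$ with $2\le k\le M-1$, put $z=\chi_x-g_k$. In the two end cells put $z=\chi_x$. Let $\lambda=\min(x,1-x,1/M)$. In each case $z$ is obtained by centring a function that is bounded by $1$ and supported in an interval of length $\lambda$ containing $x$. Thus $\|z\|^2\le\lambda$ and $\sup_y|\ip z{\chi_y}|\le2\lambda$. Since $1/\bar f$ is Lipschitz and $\int\bar f(y)J(\bar F(y))\|\chi_y\|\,dy\le C$, we obtain
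\[
\|Iz-z/\bar f(x)\|\le C\lambda .
\]
Comparing the posterior mean of $\ip fz$ with the unbiased estimator $(a+b)^{-1}\sum_iz(X_i)$ gives
\[
\E\ip{\Sigma z}z^2\le\E\ip ez^4\le C(\lambda^2/N^2+\lambda/N^3).
\]
Together with $\|\Sigma z\|^2\le\|\Sigma\|\ip{\Sigma z}z$, these bounds imply
\[
\E\|Zz\|^2\le C\big\{\lambda+(\lambda+\sqrt{\lambda/N})\sqrt\Gamma+\lambda^2\Gamma\big\}.
\]
For $p>0$ we have $\int\lambda^p/\varrho\le C_pM^{-p}\log M$, and the integral of $1/\varrho$ over the interior cells is $O(\log M)$. Using \eqref{step1}, $M\le N$ and \eqref{small},
\begin{align}
\E\int\|Z\chi_x\|^2\frac{dx}{\varrho(x)}
&\le C\log M\Big\{h^{2\beta-3}+\frac{\eps^2}{h^2}+\frac1M+\Big(\frac{M^{2\gamma}}{N\eps^2}+\frac1M\Big)\sqrt\Gamma+\frac\Gamma{M^2}\Big\}\nonumber\\
&\le o(1)(1+\eps\Gamma).\label{step2}
\end{align}

\emph{Step 3.} Let $v=I^{-1}\chi_x$, so that $\|v\|^2\le C\varrho(x)$. The equation $Iv=\chi_x$ shows that $v=\bar f(\chi_x+\psi)$ with $\psi'=tVJ(\bar F)\bar f$. Hardy's inequality $\|V/\varrho\|\le C\|v\|$ gives $\|\psi\|_{H^1}^2\le C\varrho(x)$. The function
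\[
w=v-\bar f(x)\chi_x=\{\bar f-\bar f(x)\}\chi_x+\bar f\psi
\]
is therefore absolutely continuous, belongs to $\Hz$, and has $\|w'\|^2\le C\varrho(x)$. Since $w=-\int w'(y)\chi_y\,dy$,
\[
\|(N\Sigma-I^{-1})\chi_x\|^2=\|Zv\|^2\le C\|Z\chi_x\|^2+C\varrho(x)\int\|Z\chi_y\|^2dy .
\]
The lemma follows from \eqref{step2}.
\end{proof}

The next lemma gives the value of one label. Let $G_0$ and $G_1$ be the decreases in Bayes risk caused by adding to $\D$ one unlabelled and one labelled observation, respectively.

\begin{lemma}\label{label}
Under (A1) and (A2),
\[
N^2G_0\ge c\,\Gamma\qquad\text{and}\qquad\big|N^2(G_1-G_0)-\E\kappa_t(f)\big|\le o(1)(1+\eps\Gamma).
\]
\end{lemma}

\begin{proof}
The decrease in Bayes risk equals the mean squared change in the posterior mean. Put $\bar p_j(x)=\E[P_f(x,j)\mid\D]/\bar f(x)$. By Bayes' formula,
\[
G_0=\E\int\frac{\|\E[ef(x)\mid\D]\|^2}{\bar f(x)}dx,\qquad
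G_1=\E\sum_j\int\frac{\|\E[eP_f(x,j)\mid\D]\|^2}{\bar f(x)\bar p_j(x)}dx .
\]
As $\E[e(y)f(x)\mid\D]$ is the kernel of $\Sigma$, the first assertion follows. Expanding the square and using $\sum_jp_j=\sum_j\bar p_j=1$ gives
\begin{equation}\label{diff}
G_1-G_0=\E\sum_j\int\frac{\big\|\E[e\,f(x)\{p_j(F(x))-\bar p_j(x)\}\mid\D]\big\|^2}{\bar f(x)\bar p_j(x)}dx .
\end{equation}
We have $|F(x)-\bar F(x)|=|\ip e{\chi_x}|\le\varrho(x)^{1/2}\|e\|$. By \eqref{pbounds} and Taylor's formula along the segment from $\bar f$ to $f$,
\begin{gather}
|\bar p_j(x)-p_j(\bar F(x))|\le Cp_j(x)^{1/2}\,\E(\|e\|\mid\D),\label{pbar}\\
f\{p_j(F)-\bar p_j\}=\bar f\{p_j(\bar F)-\bar p_j\}+\bar fp_j'(\bar F)\ip e{\chi_x}+\xi_j(x),\nonumber
\end{gather}
where
\[
|\xi_j(x)|\le Cp_j(x)^{1/2}\big[\|e\|^2+|e(x)|\{\|e\|+\E(\|e\|\mid\D)\}\big].
\]
The first term of the expansion is a function of $\D$, so it drops out of \eqref{diff}. The term $\xi_j$, taken alone, would contribute at most $C\E\|e\|^6=o(N^{-2})$. By the triangle inequality,
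\[
N\sqrt{G_1-G_0}=\Big(\E\int\omega(x)\|N\Sigma\chi_x\|^2dx\Big)^{1/2}+o(1),\qquad
\omega=\bar f\sum_j\frac{p_j'(\bar F)^2}{\bar p_j}\le\frac C\varrho .
\]
By Lemma \ref{cov}, replacing $N\Sigma$ with $I^{-1}$ changes the right side by at most $o(1)(1+\eps\Gamma)^{1/2}$. The new integrand $\omega(x)\|I^{-1}\chi_x\|^2$ is bounded by a constant. So \eqref{pbar}, \eqref{moments} and the uniform continuity of $\kappa$ give
\[
\E\int\omega(x)\|I^{-1}\chi_x\|^2dx=\E\kappa_t(\bar f)+o(1)=\E\kappa_t(f)+o(1).
\]
Squaring completes the proof.
\end{proof}

We never need to estimate $\Gamma$. The error involving $\Gamma$ is small compared with $\eps G_0$, so a change of order $\eps N$ in the sample size absorbs it.

\begin{theorem}\label{main}
Suppose that the design is fixed, $\balpha$ is known, and $\F$ is a closed convex class satisfying (A1) and (A2) with $\beta\le\gamma<2\beta-3/2$. Then, for every stable sequence $r_N$,
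\[
\R_{\PROS}\Big(r_N-\frac{\Delta^*}N\Big)=\R_{\SRS}(r_N)+o\Big(\frac1N\Big).
\]
In particular,
\begin{equation}\label{sandwich}
\inf_\F\Delta^*-o(1)\le N\{\R_{\SRS}(0)-\R_{\PROS}(0)\}\le\sup_\F\Delta^*+o(1).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: exchanging observations.} Let $B(a,b)$ be the Bayes risk under $\tilde\pi$ for the Poisson data above. Differentiating the Poisson weights gives $\partial_aB=-G_1$ and $\partial_bB=-G_0$. Take $N_0,N_1$ within $(s^2+3)\eps N$ of $N$. Along the path $(a,b)=(tN_1,(1-t)N_0)$,
\[
B(0,N_0)-B(N_1,0)=\int_0^1\{N_1(G_1-G_0)+(N_1-N_0)G_0\}\,dt .
\]
If $|N_1-N_0|\ge\eps N/4$, Lemma \ref{label} shows that the second term of the integrand has absolute value at least $c\eps\Gamma/N$. For large $N$ it dominates the error $o(\eps\Gamma/N)$ in the first term. By \eqref{kappa},
\begin{align}
N\{B(0,N_0)-B(N_1,0)\}&\le\textstyle\int\Delta^*d\tilde\pi+o(1)&&\text{if }N_0-N_1\ge\eps N/4,\label{ex1}\\
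N\{B(0,N_0)-B(N_1,0)\}&\ge\textstyle\int\Delta^*d\tilde\pi-o(1)&&\text{if }N_1-N_0\ge\eps N/4.\label{ex2}
\end{align}

\emph{Step 2: a simulation principle.} Suppose we hold data from a random density $f$, and $q\in\F$ is known and independent of $f$ and the data. Suppose we can simulate a second data set from $(1-\eps')f+\eps'q$, where $0\le\eps'=O(\eps)$, except on an event of probability $O(\exp(-cN\eps^2))$. If $\check f$ is the Bayes estimator for the second problem, we may estimate $f$ by $(\check f-\eps'q)/(1-\eps')$. All the Bayes risks below are $O(h^{2\beta})$, and $\eps h^{2\beta}=o(1/N)$. So the first Bayes risk is at most the second plus $o(1/N)$.

In each application the simulation fails only by running out of observations. The expected supply exceeds the expected demand by at least $c\eps N$, and Bernstein's inequality gives the required probability bound. We write $B_{\SRS}$ and $B_{\PROS}$ for Bayes risks with sample size $N$.

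\emph{Step 3: the gain is at most $\Delta^*$.} Take $N_0=(1+\eps/2)N$ and $N_1=(1+\eps/4)N$. A Poisson$(N_0)$ sample from $(1-\eps)f_1+\eps q_\zeta$ uses on average at most $(1-\eps/2)N$ draws from $f_1$. It can therefore be simulated from an SRS of size $N$. By (L2), a Poisson$(N_1)$ labelled sample supplies a PROS sample of size $N$. Thus
\[
B_{\SRS}(\pi)\le B(0,N_0)+o(1/N),\qquad B(N_1,0)\le B_{\PROS}(\tilde\pi)+o(1/N).
\]
With \eqref{ex1}, we obtain
\begin{equation}\label{low}
B_{\SRS}(\pi)\le B_{\PROS}(\tilde\pi)+N^{-1}\textstyle\int\Delta^*d\tilde\pi+o(1/N).
\end{equation}

\emph{Step 4: the gain is at least $\Delta^*$.} Take $N_1=\{1-(s^2+2)\eps\}N$ and $N_0=N_1-\eps N$. To simulate a labelled observation from $(1-\eps)f_1+\eps q_\zeta$, first decide at random which of the $s$ units in (L1) come from $q_\zeta$. If none does, use one labelled observation from $f_1$. Otherwise, which happens with probability at most $s\eps$, generate all $s$ values and carry out (L1). This uses at most $s$ labelled observations from $f_1$, with their labels discarded. A Poisson$(N_1)$ labelled sample thus uses on average at most $N_1(1+s^2\eps)\le(1-2\eps)N$ labelled observations from $f_1$. By (L2), a PROS sample of size $N$ supplies these. Hence
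\[
B_{\PROS}(\pi)\le B(N_1,0)+o(1/N).
\]
Next let $\pi'$ be the law of $(1-\eps')f+\eps'f_0$, where $f\sim\tilde\pi$ and $\eps'=(s^2+4)\eps$. An SRS of size $N$ from this mixture uses on average $N_0-\eps N$ draws from $f$. So $B(0,N_0)\le B_{\SRS}(\pi')+o(1/N)$. With \eqref{ex2}, we obtain
\begin{equation}\label{up}
B_{\PROS}(\pi)+N^{-1}\textstyle\int\Delta^*d\tilde\pi\le B_{\SRS}(\pi')+o(1/N).
\end{equation}

\emph{Step 5: minimax risks.} Projection onto $\F$ does not increase the loss. The $\F$-valued estimators form a weakly compact convex subset of $L^2([0,1]^N;L^2)$, on which each risk is convex and weakly lower semicontinuous. The minimax theorem of Fan (1953) permits exchanging infimum and supremum for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. For either design it gives
\[
\R(r)=\sup_\pi\Big\{B(\pi)-\int r\,d\pi\Big\},
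\]
where $\pi$ is finitely supported. For any other prior, the expression in braces is still at most $\R(r)$. By stability, the integrals of $r_N$ and of $\Delta^*/N$ change by $o(1/N)$ when we pass among $\pi$, $\tilde\pi$ and $\pi'$. All errors are uniform in $\pi$, so \eqref{low} and \eqref{up} give the two inequalities of the theorem. Taking $r_N=0$ gives \eqref{sandwich}.
\end{proof}

Theorem \ref{main} answers the question raised by \eqref{source}. If a PROS estimator has MISE at most $r_N(f)-\Delta^*(f)/N$ on $\F$, then some SRS estimator has MISE at most $r_N(f)+o(1/N)$ on $\F$. Any improvement of a stable bound beyond $\Delta^*(f)/N$ is therefore available without ranking. Conversely, every stable bound attained under SRS can be lowered by $\Delta^*(f)/N+o(1/N)$ under PROS sampling. On a small Sobolev ball around a positive density $f_0\in H^\beta$, both bounds in \eqref{sandwich} are close to $\Delta^*(f_0)$.

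\begin{remark}
The lower bound on the PROS risk remains valid when $\balpha$ is unknown, since it allows the estimator to use the true matrix. Attainment does use $\balpha$. We have not determined the optimal gain when $\balpha$ must be estimated.
\end{remark}

\subsection{Minimax risk under an ellipsoid assumption}

For Sobolev ellipsoids the gap in \eqref{sandwich} can be closed, and no positive lower bound on $f$ is needed. Let $\mathbf 1$ denote the uniform density.

\begin{theorem}\label{ellipsoid}
Let $\beta>3/2$ and $Q>0$. Let $\F$ consist of all densities $f(x)=1+\sum_{k\ge1}\theta_k\sqrt2\cos(\pi kx)$ on $[0,1]$ with $\sum_kk^{2\beta}\theta_k^2\le Q$. For a fixed design with known $\balpha$,
\[
\lim_{L\to\infty}N\{\R_{\SRS}(0)-\R_{\PROS}(0)\}=\Delta^*(\mathbf 1)=\int_0^1\frac{du}{\Lambda(u)}-1 .
\]
For perfect RSS with set size $n$, the limit equals $\displaystyle\sum_{k\ge1}\frac{n-1}{k(k+1)+n-1}$.
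\end{theorem}

\begin{proof}
For $0<\delta<1$, the class $\F_\delta=\{f\in\F:\|f-1\|_\infty\le\delta\}$ satisfies (A1) and (A2), with $\gamma$ slightly larger than $\beta$. Let $\R^\delta$ be its minimax MISE. By \eqref{sandwich} and the continuity of $\Delta^*$, it is enough to show that $\R(0)\le\R^\delta+o(1/N)$ under both designs.

We use Pinsker's weights. Given $Q'>0$, put $\lambda_k=(1-\mu k^\beta)_+$ and $\tau_k^2=\lambda_k/\{N(1-\lambda_k)\}$, with $\mu$ chosen so that $\sum_kk^{2\beta}\tau_k^2=Q'$. Riemann sums give $\mu\asymp h^\beta$ and
\[
\Pi_N(Q'):=\frac1N\sum_k\lambda_k^2+\mu^2Q'=\frac1N\sum_k\lambda_k\sim c_\beta\,(Q')^{1/(2\beta+1)}h^{2\beta}.
\]
Let $Q'<Q$ and $\eta'>0$. Take the $\theta_k$ independent, each equal to $\tau_k$ times a copy of a variable with mean $0$, variance $1$, a smooth compactly supported density and Fisher information at most $1+\eta'$. Then $\|f-1\|_\infty\le C\sum_k\tau_k=O(h^{(\beta-1)/2})$. Since $k^{2\beta}\tau_k^2\le Ch$, Hoeffding's inequality shows that $f\in\F_\delta$ except with probability $O(\exp(-c/h))$. The van Trees inequality bounds the SRS Bayes risk of each $\theta_k$ with $\tau_k>0$ from below by $\{N(1+o(1))+(1+\eta')\tau_k^{-2}\}^{-1}$. Summing over $k$ and letting $Q'\uparrow Q$ and $\eta'\downarrow0$, we get
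\begin{equation}\label{pinsker}
\R^\delta\ge(1-o(1))\,\Pi_N(Q)
\end{equation}
under SRS. By \eqref{sandwich} the same holds under PROS sampling.

Choose $k_0$ and $\nu_0\in(0,Q)$ so that $\nu(f):=\sum_{k\le k_0}\theta_k^2\le4\nu_0$ implies $f\in\F_\delta$. Let $\hat f_1$ be an $\F_\delta$-valued minimax estimator for $\F_\delta$. To define $\hat f_2$, keep the first $k_0$ empirical coefficients, multiply the others by the weights $\lambda_k$ for $Q'=Q-\nu_0$, and project onto $\F$. Under either design the $k$th empirical coefficient is unbiased, with variance at most $(1+|\theta_{2k}|)/N$. So, when $\nu(f)\ge\nu_0$, the risk of $\hat f_2$ is at most $\Pi_N(Q-\nu_0)+O(1/N)$. By \eqref{pinsker}, this is less than $\R^\delta$ for large $N$.

Let $\hat\nu$ be the empirical version of $\nu$. By Hoeffding's inequality, $|\hat\nu-\nu|\le N^{-1/3}$ outside an event of probability $O(\exp(-cN^{1/3}))$. Let $\varphi$ equal $1$ on $[0,2\nu_0]$, equal $0$ on $[3\nu_0,\infty)$, and be linear in between. Consider the estimator $\varphi(\hat\nu)\hat f_1+\{1-\varphi(\hat\nu)\}\hat f_2$. Off the exceptional event, it equals $\hat f_1$ when $\nu<\nu_0$ and $\hat f_2$ when $\nu>4\nu_0$. For the remaining values of $\nu$, both estimators have risk at most $\R^\delta$, and the weights are within $CN^{-1/3}$ of constants. By convexity of the loss, the risk is at most
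\[
(1+CN^{-1/3})\R^\delta+o(1/N)=\R^\delta+o(1/N)
\]
throughout $\F$, because $\R^\delta=O(N^{-3/4})$.

Under perfect RSS, $J=(n-1)/\varrho$. The Legendre polynomial $w_k$ of degree $k$ on $[0,1]$ has primitive $W_k=-\varrho w_k'/\{k(k+1)\}$. From $(Aw_k)'=-JW_k$ we get $Aw_k=(n-1)w_k/\{k(k+1)\}$, and Lemma \ref{trace} gives the series.
\end{proof}

The limit in Theorem \ref{ellipsoid} depends neither on the smoothness $\beta$ nor on the radius $Q$, although each of the two minimax risks does.

\section{A rank-corrected kernel estimate}

The estimators of Theorem \ref{main} come from the minimax theorem. We now construct one that is easy to compute and that applies to densities on the whole line. Reweighting a kernel estimator to exploit side information at order $1/N$ goes back at least to S.\,X.~Chen (1997). Here the weights are built from rank statistics.

Let $K$ be a symmetric, square-integrable density with finite variance, and let $K_h=h^{-1}K(\cdot/h)$. Write $\mathbb P_N$ for the average over the PROS sample, and $\hat F$ for its empirical distribution function. The estimator in \eqref{source} is $\hat f_{\PROS}(x)=\mathbb P_NK_h(x-X)$. Let $\mathbf w=(w_1,\dots,w_q)^\top$ be the orthonormal Legendre polynomials of degrees $1,\dots,q$ on $[0,1]$, and let $A_q=(\int W_kW_lJ)_{k,l\le q}$. The functions $\psi_k(u,j)=W_k(u)p_j'(u)/p_j(u)$ are smooth on $[0,1]$. Define
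\[
t_k=\frac1N\sum_{i=1}^L\sum_{j=1}^n\psi_k\big(\hat F(X_{[d_j]i}),j\big),\qquad
\hat f_q(x)=\hat f_{\PROS}(x)\big\{1+\mathbf w(\hat F(x))^\top(1+A_q)^{-1}\mathbf t\big\},
\]
where $\mathbf t=(t_1,\dots,t_q)^\top$. The matrix $A_q$ depends only on the design.

\begin{theorem}\label{explicit}
Suppose that the design is fixed, $\balpha$ is known, $f\in H^2(\mathbb R)$, and both estimators use the same bandwidth $h\asymp N^{-1/5}$. For each fixed $q$,
\[
\MISE(\hat f_q)=\MISE(\hat f_{\SRS})-\frac{\Delta_q(f)}N+o\Big(\frac1N\Big),\qquad\text{where}\quad\lim_{q\to\infty}\Delta_q(f)=\Delta^*(f).
\]
\end{theorem}

\begin{proof}
We linearize $t_k$ in the manner of Chernoff and Savage (1958). Let $U=F(X)$. At an observation with $U=u$ we have $\hat F(X)=u+\mathbb P_N\chi_u$. All moments of $\sqrt N\|\hat F-F\|_\infty$ are bounded. Expand $\psi_k$ to first order, and in the linear term replace the outer average by its expectation. The errors are a quadratic remainder and a degenerate $V$-statistic with bounded kernel. Both are $O(1/N)$ in root mean square. Since $\sum_jp_j\,\partial_u\psi_k=-W_kJ$, the linear term becomes $-\int W_kJ\,\mathbb P_N\chi_u\,du=-\mathbb P_NAw_k$. Thus
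\[
t_k=t_k^0+O_{L^2}(1/N),\qquad t_k^0=\mathbb P_N\tau_{w_k},\qquad\tau_w=\ell_w-(1+A)w .
\]
Also $\E t_k^0=0$ and $\E|\mathbf t|^4=O(N^{-2})$.

Put $g=f\,\mathbf w(F)^\top(1+A_q)^{-1}\mathbf t^0$. Then
\[
\|\hat f_q-\hat f_{\PROS}-g\|\le C\big(\|\hat f_{\PROS}-f\|+\|\hat F-F\|_\infty\big)|\mathbf t|+C|\mathbf t-\mathbf t^0| .
\]
The MISE of $\hat f_{\PROS}$ is $O(h^4)$, and the bounded differences inequality gives $\E\|\hat f_{\PROS}-f\|^4=O(h^8)$. The right side is therefore $O(h^2N^{-1/2})$ in root mean square. As $h^4N^{-1/2}=o(1/N)$,
\[
\MISE(\hat f_q)=\MISE(\hat f_{\PROS})+2\E\ip{\hat f_{\PROS}-f}g+\E\|g\|^2+o(1/N).
\]

Under PROS sampling, $N\operatorname{cov}(\mathbb P_N\varphi_1,\mathbb P_N\varphi_2)=[\varphi_1,\varphi_2]$. By \eqref{bracket},
\[
[v,\tau_w]=-\ip v{\Omega(1+A)w},\qquad[\tau_v,\tau_w]=\ip{(1+A)v}{\Omega(1+A)w}.
\]
Regard $(1+A_q)^{-1}$ as an operator on $\Hz$ that vanishes on the orthogonal complement of $w_1,\dots,w_q$, and put $E_q=(1+A)(1+A_q)^{-1}$. We have $\ip{\hat f_{\PROS}}{fw_k(F)}=\mathbb P_N\{K_h*(fw_k(F))\}$. The convolution tends in $L^2(f\,dx)$ to $fw_k(F)$, which as a function of $U$ is $D_fw_k$ plus a constant. Since $\E g=0$,
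\[
N\,\E\ip{\hat f_{\PROS}-f}g\to-\tr(D_f\Omega E_q),\qquad N\,\E\|g\|^2=\tr(D_fE_q^*\Omega E_q).
\]
Formula \eqref{source} holds under our assumptions, because the exact difference of the two MISEs in it is $(Nn)^{-1}\sum_j\|K_h*(f_{[d_j]}-f)\|^2$. We obtain the stated expansion with
\[
\Delta_q(f)=\Delta(f)+2\tr(D_f\Omega E_q)-\tr(D_fE_q^*\Omega E_q).
\]
The operators $E_q$ and $E_q^*$ are uniformly bounded and converge strongly to the identity, and $\Omega$ is of trace class. Hence $\Delta_q(f)\to\Delta(f)+\tr(D_f\Omega)=\Delta^*(f)$.
\end{proof}

\section{Comparing the two gains}

Table \ref{tab} compares the gains at the uniform density under perfect RSS. The values of $\Delta^*$ come from the series in Theorem \ref{ellipsoid}, and those of $\Delta$ from $n\sum_l\int b_l^2-1$. At these set sizes the kernel estimator obtains less than half of the optimal gain.

\begin{table}[h]
\centering
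\caption{Kernel gain and optimal gain under perfect RSS with set size $n$.}\label{tab}
\medskip
\begin{tabular}{lcccc}\hline\hline
$n$&2&3&5&8\\\hline
$\Delta(\mathbf 1)$&0.333&0.600&1.032&1.546\\
$\Delta^*(\mathbf 1)$&0.798&1.374&2.245&3.232\\\hline
\end{tabular}
\end{table}

Our last result describes the two constants for large designs. It concerns the limit $L\to\infty$ taken first, and makes no claim about designs that grow with $N$. As in Nazari et al.\ (2014), put $\delta(f^2)=\int f^2\{4\pi F(1-F)\}^{-1/2}$.

\begin{theorem}\label{large}
Let $f$ be a bounded density.
\begin{itemize}
\item[(i)] Let $\alpha_{jl}=\theta1\{j=l\}+(1-\theta)/n$, with $\theta\in(0,1]$ and $m$ fixed. As $n\to\infty$,
\[
\Delta(f)\sim\theta^2\sqrt s\;\delta(f^2),\qquad\Delta^*(f)\sim\sqrt{\pi\theta s}\;\delta(f^2).
\]
\item[(ii)] Let $n$ and $\balpha$ be fixed, and suppose that no two adjacent columns of $\balpha$ are equal. Then
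\[
\liminf_{m\to\infty}\Delta^*(f)\ge(n-1)\int f^2 .
\]
In contrast, $\Delta(f)\le(n-1)\int f^2$ for every $m$ and every $\balpha$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), note that $n\sum_jp_j^2-1=\theta^2(n\sum_lb_l^2-1)$. The local limit theorem gives $\sum_lb_l^2\sim m(4\pi s\varrho)^{-1/2}$ on $(0,1)$, and $\sum_lb_l^2\le\max_lb_l\le Cm(s\varrho)^{-1/2}$. Dominated convergence gives the formula for $\Delta$.

By convexity of Fisher information, $J\le\theta(s-1)/\varrho$. For a lower bound, fix $u$ and let $\psi(j)=(mj-su)1\{|mj-su|\le s^{3/5}\}$. If $l$ is the block index of $Y\sim\mathrm{Bin}(s-1,u)$, then $|ml-Y|\le m$. So, locally uniformly in $u\in(0,1)$,
\[
\sum_j\psi(j)p_j'(u)=\frac{\theta\operatorname{cov}(\psi(l),Y)}{\varrho(u)}\sim\theta s,\qquad
\sum_j\psi(j)^2p_j(u)=\theta s\varrho(u)(1+o(1))+O(s^{4/5}).
\]
The Cauchy--Schwarz inequality now shows that $J/s\to\theta/\varrho$ locally uniformly. If $a^2\le J\le b^2$ on $[u-\eta,u]$, comparison of Riccati equations gives
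\[
b^{-1}\tanh(b\eta)\le\Lambda_0(u)\le a^{-1}\coth(a\eta).
\]
The same holds for $\Lambda_1$ with the interval $[u,u+\eta]$. Hence $\sqrt s\,\Lambda\to2\sqrt{\varrho/\theta}$ on $(0,1)$. For $u\le1/2$ we have $J\le4s/u$ on $[u,3/4]$, so $\Lambda_1(u)\ge c\sqrt{u/s}$. The case $u\ge1/2$ is symmetric, and thus $1/(\sqrt s\,\Lambda)\le C\varrho^{-1/2}$. Dominated convergence in \eqref{star} proves (i).

For (ii), as $m\to\infty$ the vector $(p_j(u))_j$ tends to the $l$th column of $\balpha$ when $(l-1)/n<u<l/n$. The curve $u\mapsto(2\sqrt{p_j(u)})_j$ has speed $\sqrt J$. Let $u_0=l/n$ with $1\le l<n$. There is therefore $c>0$ such that, for every small $\eta$ and all large $m$,
\[
\int_{u_0-\eta}^{u_0+\eta}\sqrt J\ge c,\qquad\text{and hence}\qquad\int_{u_0-\eta}^{u_0+\eta}J\ge\frac{c^2}{2\eta}.
\]
On the other hand, $\int_0^uJ\Lambda_0^2=u-\Lambda_0(u)\le1$. So $\Lambda_0\le\sqrt{2\eta}/c$ somewhere in this interval. Since $\Lambda_0'\le1$, we get $\limsup_m\Lambda_0(u)\le u-u_0$ for $u>u_0$. This also holds for $u_0=0$. Treating $\Lambda_1$ in the same way gives $\limsup_m\Lambda(u)\le1/n$ whenever $nu$ is not an integer, and Fatou's lemma applies. The bound on $\Delta$ follows from $\sum_jp_j^2\le1$.
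\end{proof}

By part (i), $\Delta^*/\Delta\to\sqrt\pi\,\theta^{-3/2}$. With many subsets, the gain in \eqref{source} can thus be multiplied by $\sqrt\pi$ under perfect subsetting, and by more when there are misplacement errors. Part (ii) covers even very poor ranking. Provided the error probabilities are known, the optimal gain for large subsets is in the limit at least what the kernel estimator obtains from perfect ranking.

\begin{remark}
Theorem 4 in the January 2014 arXiv version of Nazari et al.\ (2014) has the factor $\sqrt{n/m}$ where Theorem \ref{large}(i) has $\sqrt s=\sqrt{nm}$. Their Lemma 3 identifies $\sum_lb_l^2$ with the probability that two independent binomial variables are equal. It is in fact the probability that they fall in the same block. The two agree when $m=1$, and \eqref{source} is not affected.
\end{remark}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
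\item Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
\item Chen, S.\,X. (1997). Empirical likelihood-based kernel density estimation. \emph{Austral. J. Statist.} 39, 47--56.
\item Chen, Z. (1999). Density estimation using ranked-set sampling data. \emph{Environ. Ecol. Stat.} 6, 135--146.
\item Chernoff, H. and Savage, I.\,R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item D\"umbgen, L. and Zamanzade, E. (2018). Inference on a distribution function from ranked set samples. arXiv:1304.6950, revised version.
\item Efromovich, S.\,Yu. and Pinsker, M.\,S. (1982). Estimation of square-integrable probability density of a random variable. \emph{Probl. Inf. Transm.} 18, 175--189.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
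\item Gill, R.\,D. and Levit, B.\,Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hatefi, A. and Jafari Jozani, M. (2015). Information content of partially rank-ordered set samples. arXiv:1504.07336.
\item Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \emph{Ann. Statist.} 25, 1036--1049.
\item Kvam, P.\,H. and Samaniego, F.\,J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. \emph{J. Amer. Statist. Assoc.} 89, 526--537.
\item MacEachern, S.\,N., Stasny, E.\,A. and Wolfe, D.\,A. (2004). Judgement post-stratification with imprecise rankings. \emph{Biometrics} 60, 207--215.
\item Nazari, S., Jafari Jozani, M. and Kharrati-Kopaei, M. (2014). Nonparametric density estimation using partially rank-ordered set samples with application in estimating the distribution of wheat yield. \emph{Electron. J. Stat.} 8, 738--761. Results are numbered here as in arXiv:1401.0967.
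\item Ozturk, O. (2011). Sampling from partially rank-ordered sets. \emph{Environ. Ecol. Stat.} 18, 757--779.
\end{list}
\end{document}
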